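# A Short Proof of Near-Optimal Convergence to Coarse Correlated Equilibrium in General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yorulmaz and Başar (2025) showed that optimistic multiplicative weights with dynamic learning-rate control converges to a coarse correlated equilibrium (CCE) of a general-sum Markov game at rate $\mathcal O(\log T/T)$, with polylogarithmic dependence on the number of actions. We give a short, self-contained proof of their theorem, for the same algorithm and parameters. The main observation is that the objective of the policy update falls off quadratically from its maximizer on its entire domain, in both the learning rate and the policy. As a result, the proof needs no stability theorem for the learning rates, no spectral analysis of the lifted regularizer, and no auxiliary sequence of iterates. It uses only elementary calculus, dynamic programming and Pinsker's inequality. It also lowers the constant from $864$ to $96$, and it permits a larger step size, for which the dependence on the horizon improves from $H^{7/2}$ to $H^3$.

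**Keywords:** learning in games, Markov games, coarse correlated equilibrium, no-regret learning

## 1. Introduction

In multi-agent reinforcement learning, each agent adapts to an environment that the other agents keep changing. Markov games are the standard model of this interaction, and a basic question is how quickly decentralized learners reach an equilibrium in them.

In normal-form games, fast rates come from optimism (Rakhlin and Sridharan, 2013). Syrgkanis et al. (2015) introduced the *regret bounded by variation in utilities* (RVU) property and obtained the rate $\mathcal O(T^{-3/4})$ for CCE. Daskalakis et al. (2021) improved this to $\mathcal O(\log^4T/T)$. Anagnostides et al. (2022) and Farina et al. (2022) reached $\mathcal O(\log T/T)$ by applying RVU bounds to a nonnegative notion of regret, which controls the players' path lengths. Soleymani et al. (2025a,b) made the dependence on the number of actions polylogarithmic through dynamic learning-rate control (DLRC). More recently, other dynamics have attained constant regret (Liu et al., 2026; Abbadi et al., 2026; Soleymani and Piliouras, 2026; Ha and Luo, 2026). These guarantees concern a fixed game with equally weighted rounds.

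In Markov games, the stage games drift and the rounds carry increasing weights. Zhang et al. (2022) obtained the rate $\tilde{\mathcal O}(T^{-3/4})$ for CCE, and Yang and Ma (2023) obtained $\mathcal O(1/T)$ in the two-player zero-sum case. Cai et al. (2024) and Mao et al. (2024) obtained $\tilde{\mathcal O}(1/T)$ in general-sum games. Yorulmaz and Başar (2025, Theorem 4) then adapted DLRC to Markov games and obtained the first bound in Table 1.

| Analysis | Step size $\eta$ | Bound on $T\cdot\text{CCE-Gap}$ |
|---|---|---|
| Yorulmaz and Başar (2025) | $1/(24H^{3/2}N)$ | $864H^{7/2}N(\tilde\alpha\log T+2\log A_{\max}+2)$ |
| Theorem 1 | $1/(24H^{3/2}N)$ | $96H^{7/2}N(\tilde\alpha\log T+\log A_{\max}+2)$ |
| Theorem 1 | $1/(8HN)$ | $32H^{3}N(\tilde\alpha\log T+\log A_{\max}+2)$ |

*Table 1: Guarantees for the same algorithm with $N$ players, horizon $H$ and at most $A_{\max}$ actions per player. One may take $\tilde\alpha=\Theta(\log^2A_{\max})$.*

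Their proof, the only one we know, follows Soleymani et al. (2025a). It bounds the Hessian of a lifted regularizer, decomposes its Bregman divergence, and applies an entropy-difference inequality. This gives curvature in the policy only between points whose learning rates are within a constant factor of each other. The proof therefore also needs a multiplicative stability theorem, for which it appeals to an extension of the normal-form result. Consecutive policies are then compared through a second, non-optimistic sequence of iterates.

In this work we replace that chain by one inequality, Lemma 3, which is valid for every pair of learning rates and is proved by one-variable calculus. The RVU bound then follows by telescoping along the actual iterates. Finally, one inequality for the weights controls both the drift of the stage games and the accumulation of error over the horizon.

Several ingredients are due to others:

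- The concavity of the learning-rate objective, through a variance bound, is from Soleymani et al. (2025a).
- Telescoping optimistic follow-the-regularized-leader (OFTRL) without auxiliary iterates is standard (Joulani et al., 2017; Orabona, 2019).
- Bounding path length with a lifted comparator of small mass is from Farina et al. (2022). Closing the argument at an extremal player also appears in Ha and Luo (2026).
- The reduction to per-state regret follows Zhang et al. (2022) and the later works above.

We prove every such step in the form needed here.

## 2. Preliminaries

### 2.1. Multi-player General-sum Markov Games

An episodic Markov game has $N$ players, a horizon $H$, a finite state space $\mathcal S$ and an initial state $s_1$. Player $i$ has a finite action set $\mathcal A_i$. When the joint action $a=(a_i,a_{-i})$ is played in state $s$ at step $h\in[H]$, player $i$ receives $r_{i,h}(s,a)\in[0,1]$ and the next state is drawn from $P_h(\cdot\mid s,a)$.

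Let $A_{\max}=\max_i|\mathcal A_i|$ and $\ell=\log A_{\max}$, with natural logarithms. If $A_{\max}=1$, nobody can deviate and there is nothing to prove. We therefore assume $\ell\ge\log2$. We write $\Delta_d$ for the probability simplex in $\mathbb R^d$.

### 2.2. Policies and Value Functions

A Markov policy of player $i$ specifies distributions $\pi_{i,h}(\cdot\mid s)$ on $\mathcal A_i$. We write $\pi_h$ for their product over all players, and $\pi_{-i,h}$ for the product over the players other than $i$. For functions $V(s)$ and $Q(s,a)$, put

$$
\begin{aligned}
[P_hV](s,a)&=\mathbb E_{s'\sim P_h(\cdot\mid s,a)}V(s'),\\
[Q\pi_h](s)&=\mathbb E_{a\sim\pi_h(\cdot\mid s)}Q(s,a),\\
[Q\pi_{-i,h}](s,a_i)&=\mathbb E_{a_{-i}\sim\pi_{-i,h}(\cdot\mid s)}Q(s,a_i,a_{-i}).
\end{aligned}
$$

Feedback is exact: player $i$ can evaluate $[(r_{i,h}+P_hV)\pi_{-i,h}]$ against the current policies of the others.

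### 2.3. Correlated Policies and Coarse Correlated Equilibrium

A correlated policy $\pi$ may depend on the history and on a shared random seed. Let $V_{i,1}^{\pi}(s_1)$ be player $i$'s expected total reward under $\pi$. Let $V_{i,1}^{\dagger,\pi_{-i}}(s_1)$ be the supremum of that reward when player $i$ switches to a history-dependent policy that does not see the seed. Define

$$
\text{CCE-Gap}(\pi)=\max_{i\in[N]}\Big(V_{i,1}^{\dagger,\pi_{-i}}(s_1)-V_{i,1}^{\pi}(s_1)\Big).
$$

The policy $\pi$ is an $\varepsilon$-approximate CCE if this gap is at most $\varepsilon$.

### 2.4. Weights and Regret

We use the averaging rates $\alpha_t$ of Jin et al. (2018). Set $w_0=W_0=0$ and, for $t\ge1$,

$$
w_t=\binom{H+t-1}{H},\qquad W_t=\sum_{j=1}^tw_j=\binom{H+t}{H+1},\qquad \alpha_t=\frac{w_t}{W_t}=\frac{H+1}{H+t}.
$$

The sequence $w_t$ is increasing. Since $1-\alpha_t=W_{t-1}/W_t$, the usual averaging coefficients are

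$$
\alpha_t^j:=\alpha_j\prod_{k=j+1}^t(1-\alpha_k)=\frac{w_j}{W_t},\qquad j\in[t].
$$

They sum to one, and $w_j=\alpha_t^j/\alpha_t^1$. Given policies $\pi^t$ and action values $Q^t$, define the advantage vectors and the weighted regret by

$$
g_{i,h}^t(s,a_i)=[Q_{i,h}^t\pi_{-i,h}^t](s,a_i)-[Q_{i,h}^t\pi_h^t](s),\qquad
\mathrm{reg}_{i,h}^t(s)=\max_{a_i\in\mathcal A_i}\sum_{j=1}^t\alpha_t^j\,g_{i,h}^j(s,a_i). \tag{1}
$$

## 3. Algorithm and the Main Result

We recall the algorithm of Yorulmaz and Başar (2025). Its parameters are $\eta>0$ and $\tilde\alpha=\beta\ell^2+2\ell+2$. Throughout, $\beta\ge70$.

> **Algorithm 1 (MG-DLRC-OMWU).** Initialize $G^0=g^0=0$ and $V^0=0$. Set $V^t_{i,H+1}=0$ for all $t$. In each round $t=1,\dots,T$, for all $i$, $h$ and $s$:
>
> 1. **Policy update.** With $R^t=\eta\big(G_{i,h}^{t-1}(s,\cdot)/w_t+g_{i,h}^{t-1}(s,\cdot)\big)$, set
> $$\lambda^t=\arg\max_{\lambda\in(0,1]}\Big\{(\tilde\alpha-1)\log\lambda+\log\sum_{a_i}e^{\lambda R^t[a_i]}\Big\},\qquad \pi_{i,h}^t(a_i\mid s)\propto e^{\lambda^tR^t[a_i]}.$$
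> 2. **Value update.** In the order $h=H,\dots,1$, set
> $$Q_{i,h}^t=r_{i,h}+P_hV_{i,h+1}^t,\qquad V_{i,h}^t=(1-\alpha_t)V_{i,h}^{t-1}+\alpha_t[Q_{i,h}^t\pi_h^t].$$
> 3. **Accumulation.** Compute $g_{i,h}^t$ from (1) and set $G_{i,h}^t=G_{i,h}^{t-1}+w_tg_{i,h}^t$.
>
> Return the policy $\bar\pi$ of Section 3.3.

In their notation, $u^{(t)}=w_tg^t$, $U^{(t)}=G^{t-1}$ and $\eta_t=\eta/w_t$. We center utilities at the current payoff $[Q^t_{i,h}\pi_h^t](s)$, as do their Algorithm 3, their Section 3.1 and their regret analysis. Line 8 of their Algorithm 1 prints the running average $V^t_{i,h}(s)$ instead. We read that line according to their Section 3.1, so that their two algorithms agree, as their theorem asserts.

### 3.1. Policy Update

Let $d=|\mathcal A_i|$, and let $\mathsf u$ be the uniform distribution in $\Delta_d$. For $R\in\mathbb R^d$ and $(\mu,z)\in(0,1]\times\Delta_d$, define

$$
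\psi(\mu,z)=(\tilde\alpha-1)\log\frac1\mu+\mathrm{KL}(z\,\|\,\mathsf u)\ \ge 0,\qquad F_R(\mu,z)=\mu\langle R,z\rangle-\psi(\mu,z).
$$

Let $p_\mu\in\Delta_d$ be given by $p_\mu[k]\propto e^{\mu R[k]}$. Expanding the divergences gives

$$
F_R(\mu,z)=f(\mu)-\mathrm{KL}(z\,\|\,p_\mu),\qquad f(\mu):=(\tilde\alpha-1)\log\mu+\log\Big(\frac1d\sum_{k=1}^de^{\mu R[k]}\Big). \tag{2}
$$

Hence the policy update computes exactly the maximizer $(\lambda^t,\pi^t_{i,h}(\cdot\mid s))$ of $F_{R^t}$. In the variable $y=\mu z$, the function $\psi-\log d$ is the lifted regularizer of Yorulmaz and Başar. The update is therefore also the OFTRL step of their Algorithm 3.

### 3.2. Value Update

By induction, $0\le V_{i,h}^t,Q_{i,h}^t\le H-h+1$. Put $Q_{i,H+1}^t=0$. Applying the affine map $V\mapsto r_{i,h}+P_hV$ to the value update at step $h+1$ gives

$$
Q_{i,h}^t=(1-\alpha_t)Q_{i,h}^{t-1}+\alpha_t\big(r_{i,h}+P_h[Q_{i,h+1}^t\pi_{h+1}^t]\big).
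$$

This is the $Q$-update of their Algorithm 3. The choice of $Q^0$ is immaterial because $\alpha_1=1$. Our analysis thus covers both formulations. For $t\ge2$, both functions being averaged take values in $[0,H]$, so

$$
\|Q_{i,h}^t-Q_{i,h}^{t-1}\|_\infty\le\alpha_tH. \tag{3}
$$

### 3.3. Policy Output

The output $\bar\pi$ is the certified policy of Bai et al. (2020). Put $j_0=T$. At step $h$, the shared seed selects $j_h=j\in[j_{h-1}]$ with probability $\alpha_{j_{h-1}}^{j}$, and the players act according to $\pi_h^{j_h}(\cdot\mid s_h)$.

### 3.4. Analysis

**Theorem 1 (Convergence of MG-DLRC-OMWU).** *Suppose that all players run Algorithm 1 with $\beta\ge70$, $\tilde\alpha=\beta\log^2A_{\max}+2\log A_{\max}+2$ and $0<\eta\le1/(8HN)$. Then, for every $T\ge1$,*

$$
\text{CCE-Gap}(\bar\pi)\le\frac{4H^2\,(\tilde\alpha\log T+\log A_{\max}+2)}{\eta\,T}.
$$

*In particular, for $\eta=1/(24H\sqrt HN)$,*

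$$
\text{CCE-Gap}(\bar\pi)\le\frac{96H^{7/2}N\,(\tilde\alpha\log T+\log A_{\max}+2)}{T}.
$$

The second bound implies Theorem 4 of Yorulmaz and Başar (2025). We state the steps of the proof here and prove them in the appendices. The first is the usual reduction to per-state regret.

**Lemma 2 (Gap recursion).** *There are numbers $\delta_h^t$, for $h\in[H+1]$ and $t\in[T]$, such that $\delta_{H+1}^t=0$, $\text{CCE-Gap}(\bar\pi)\le\delta_1^T$, and*

$$
\delta_h^t\le\sum_{j=1}^t\alpha_t^j\,\delta_{h+1}^j+\max_{i,s}\mathrm{reg}_{i,h}^t(s)\qquad\text{for }h\in[H].
$$

The next lemma is the source of the simplification. It places no restriction on the ratio $\mu/\lambda$.

**Lemma 3 (Global quadratic growth).** *Let $d\le A_{\max}$ and $R\in\mathbb R^d$. Then $F_R$ has a unique maximizer $(\lambda,x)$, and every $(\mu,z)\in(0,1]\times\Delta_d$ satisfies*

$$
F_R(\lambda,x)-F_R(\mu,z)\ge\tfrac14\big(|\mu-\lambda|+\|z-x\|_1\big)^2.
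$$

Applying it once per round gives an RVU bound.

**Proposition 4 (Weighted RVU bound).** *Fix $(i,h,s)$, suppress these indices, and write $x^t=\pi_{i,h}^t(\cdot\mid s)$. For every $t\in[T]$ and $(\mu,z)\in(0,1]\times\Delta_d$,*

$$
\eta\mu\langle G^t,z\rangle-w_t\psi(\mu,z)\le2\eta^2\sum_{j=1}^tw_j\|g^j-g^{j-1}\|_\infty^2-\frac18\sum_{j=2}^tw_{j-1}\|x^j-x^{j-1}\|_1^2.
$$

We use this bound with two comparators. The choice $\mu=1/t$ bounds the longest path of any player, and the choice $\mu=1$ then bounds each player's regret.

**Lemma 5 (Per-state weighted regret).** *If $0<\eta\le1/(8HN)$, then for all $i,h,s$ and $t\in[T]$,*

$$
\mathrm{reg}_{i,h}^t(s)\le\frac{\alpha_t}{\eta}\,(\tilde\alpha\log t+\ell+2).
$$

Theorem 1 follows by inserting Lemma 5 into Lemma 2.

## 4. Conclusion

The $\mathcal O(\log T/T)$ guarantee for MG-DLRC-OMWU follows from a global growth inequality for the policy objective, together with telescoping sums. It requires no separate control of how the learning rate evolves. The factor $\log T$ enters only as the cost of the comparator $\mu=1/t$. A natural next question is whether the recent constant-regret dynamics for normal-form games admit a similarly short analysis in Markov games, which would remove this factor.

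## Appendix A. Technical Tools and Their Proofs

**Proof of Lemma 2.** Unrolling the value update gives

$$
V_{i,h}^t(s)=\sum_{j=1}^t\alpha_t^j\,[Q_{i,h}^j\pi_h^j](s)=\sum_{j=1}^t\alpha_t^j\,\big[(r_{i,h}+P_hV_{i,h+1}^j)\pi_h^j\big](s). \tag{4}
$$

This is the Bellman equation for the reward-to-go of $\bar\pi$ given $(s_h,j_{h-1})=(s,t)$. Hence $V_{i,1}^{\bar\pi}(s_1)=V_{i,1}^T(s_1)$.

Now let player $i$ deviate, and reveal $j_0,\dots,j_{h-1}$ to it before step $h$. This can only increase its best-response value. The player then faces a Markov decision process with state $(s_h,j_{h-1})$. Its optimal values satisfy $B_{i,H+1}^t=0$ and

$$
B_{i,h}^t(s)=\max_{a_i}\sum_{j=1}^t\alpha_t^j\,\big[(r_{i,h}+P_hB_{i,h+1}^j)\pi_{-i,h}^j\big](s,a_i). \tag{5}
$$

Put $\delta_h^t=\max_{i,s}\big(B_{i,h}^t(s)-V_{i,h}^t(s)\big)$. Then $\delta^t_{H+1}=0$ and $\text{CCE-Gap}(\bar\pi)\le\delta_1^T$. To get the recursion, substitute $r_{i,h}+P_hB_{i,h+1}^j\le Q_{i,h}^j+\delta_{h+1}^j$ into (5) and subtract (4). ∎

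**Lemma 6 (Weights).** *For every $t\ge1$, we have $\sum_{j=1}^tw_j\alpha_j\le(1+\frac1H)\,w_t$.*

**Proof.** For $j\ge1$, we have $w_j-w_{j-1}=\frac{H}{H+j-1}w_j\ge\frac{H}{H+1}w_j\alpha_j$. Sum over $j$. ∎

We also use Pinsker's inequality: $\mathrm{KL}(p\,\|\,q)\ge\frac12\|p-q\|_1^2$ for all $p,q\in\Delta_d$.

## Appendix B. Proof of the RVU Bound

**Proof of Lemma 3.** Let $p\in\Delta_d$ have positive entries. Since $\log v\le\sqrt v$ for $v>0$,

$$
0\le\log\frac1{p[k]}\le\log d+\frac1{\sqrt{d\,p[k]}}.
$$

As a function of $k$, the last term has norm $1$ in $L^2(p)$. Hence $\|\log p\|_{L^2(p)}\le1+\ell$. The vectors $\mu R$ and $\log p_\mu$ differ by a constant, so

$$
\operatorname{Var}_{p_\mu}(R)\le\frac{(1+\ell)^2}{\mu^2}\qquad\text{for all }\mu>0.
$$

We have $\frac{d}{d\mu}p_\mu[k]=p_\mu[k]\,(R[k]-\langle R,p_\mu\rangle)$ and $\tilde\alpha-1=(1+\ell)^2+(\beta-1)\ell^2$. Using Cauchy–Schwarz for the first estimate, we obtain

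$$
\Big\|\frac{dp_\mu}{d\mu}\Big\|_1\le\sqrt{\operatorname{Var}_{p_\mu}(R)}\le\frac{1+\ell}{\mu},\qquad
f''(\mu)=\operatorname{Var}_{p_\mu}(R)-\frac{\tilde\alpha-1}{\mu^2}\le-\frac{69\,\ell^2}{\mu^2}. \tag{6}
$$

Thus $f$ is strictly concave. It tends to $-\infty$ at $0$, so it has a unique maximizer $\lambda$ in $(0,1]$. By (2), the unique maximizer of $F_R$ is $(\lambda,x)$ with $x=p_\lambda$.

Fix $(\mu,z)$ and put

$$
\theta=\frac{|\mu-\lambda|}{\max\{\mu,\lambda\}},\qquad\text{so that}\qquad |\mu-\lambda|\le\theta<1,\qquad\frac{|\mu-\lambda|}{\min\{\mu,\lambda\}}=\frac{\theta}{1-\theta}.
$$

Optimality gives $f'(\lambda)(\mu-\lambda)\le0$, including when $\lambda=1$. Taylor's theorem and the second estimate in (6) then yield

$$
f(\lambda)-f(\mu)\ge\tfrac{69}{2}\ell^2\theta^2\ge\tfrac12(7\ell\theta)^2. \tag{7}
$$

Let $m=\|p_\mu-x\|_1$. The first estimate in (6) gives $m\le(1+\ell)\theta/(1-\theta)$, and trivially $m\le2$. Therefore $m=(1-\theta)m+\theta m\le(3+\ell)\theta$. Since $\ell\ge\log2>2/3$,

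$$
|\mu-\lambda|+\|z-x\|_1\le(4+\ell)\theta+\|z-p_\mu\|_1\le7\ell\theta+\|z-p_\mu\|_1. \tag{8}
$$

By (2), (7) and Pinsker's inequality,

$$
\begin{aligned}
F_R(\lambda,x)-F_R(\mu,z)&=f(\lambda)-f(\mu)+\mathrm{KL}(z\,\|\,p_\mu)\\
&\ge\tfrac12(7\ell\theta)^2+\tfrac12\|z-p_\mu\|_1^2\ \ge\ \tfrac14\big(7\ell\theta+\|z-p_\mu\|_1\big)^2.
\end{aligned}
$$

Together with (8), this proves the lemma. ∎

**Proof of Proposition 4.** Let $E_t(\mu,z)=\eta\mu\langle G^t,z\rangle-w_t\psi(\mu,z)$ be the quantity to be bounded, so that $E_0=0$. The definitions of $R^t$ and $G^t$ give

$$
E_t(\mu,z)=w_t\Big(F_{R^t}(\mu,z)+\eta\langle g^t-g^{t-1},\mu z\rangle\Big).
$$

Put $D=|\mu-\lambda^t|+\|z-x^t\|_1$. Both $\|\mu z-\lambda^tx^t\|_1$ and $\|z-x^t\|_1$ are at most $D$. Lemma 3, Hölder's inequality and $vD\le2v^2+D^2/8$ give

$$
\begin{aligned}
E_t(\mu,z)-E_t(\lambda^t,x^t)&\le w_t\Big(\eta\|g^t-g^{t-1}\|_\infty D-\tfrac14D^2\Big)\\
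&\le w_t\Big(2\eta^2\|g^t-g^{t-1}\|_\infty^2-\tfrac18\|z-x^t\|_1^2\Big).
\end{aligned}
$$

By (1), $\langle g^t,x^t\rangle=0$. Since also $\psi\ge0$ and $w_t\ge w_{t-1}$, we have $E_t(\lambda^t,x^t)\le E_{t-1}(\lambda^t,x^t)$. Hence, for every $(\mu,z)$,

$$
E_t(\mu,z)\le E_{t-1}(\lambda^t,x^t)+2\eta^2w_t\|g^t-g^{t-1}\|_\infty^2-\tfrac18w_t\|z-x^t\|_1^2.
$$

Apply the same inequality to $E_{t-1}(\lambda^t,x^t)$, then to $E_{t-2}(\lambda^{t-1},x^{t-1})$, and so on until $E_0=0$ is reached. Dropping the term $-\frac18w_t\|z-x^t\|_1^2$ gives the claim. ∎

## Appendix C. Proof of Theorem 1

**Proof of Lemma 5.** Fix $(h,s,t)$, suppress $h$ and $s$, and write $x_i^j=\pi_{i,h}^j(\cdot\mid s)$. Define the weighted path lengths

$$
L_i=\sum_{j=2}^tw_{j-1}\|x_i^j-x_i^{j-1}\|_1^2,\qquad L=\max_{i\in[N]}L_i.
$$

*Variation of the advantages.* For $k\in\mathcal A_i$, definition (1) reads

$$
g_i^j[k]=\mathbb E_{a\sim\pi^j}\big[Q_i^j(k,a_{-i})-Q_i^j(a)\big].
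$$

The bracket has absolute value at most $H$, so $\|g_i^j\|_\infty\le H$. For $j\ge2$, it changes by at most $2\alpha_jH$ between rounds $j-1$ and $j$, by (3). Replacing one factor of the product distribution at a time gives $\|\pi^j-\pi^{j-1}\|_1\le\sum_n\|x_n^j-x_n^{j-1}\|_1$. Thus, for $j\ge2$,

$$
\|g_i^j-g_i^{j-1}\|_\infty^2\le\Big(2\alpha_jH+H\sum_{n=1}^N\|x_n^j-x_n^{j-1}\|_1\Big)^2\le8H^2\alpha_j^2+2H^2N\sum_{n=1}^N\|x_n^j-x_n^{j-1}\|_1^2.
$$

Split $w_j=(w_j-w_{j-1})+w_{j-1}$. On the first part use the trivial bound $\|g_i^j-g_i^{j-1}\|_\infty^2\le4H^2$. On the second part, which vanishes for $j=1$, use the last display. Lemma 6 gives $\sum_{j\le t}w_{j-1}\alpha_j^2\le\sum_{j\le t}w_j\alpha_j\le2w_t$, so

$$
\sum_{j=1}^tw_j\|g_i^j-g_i^{j-1}\|_\infty^2\le4H^2w_t+16H^2w_t+2H^2N^2L.
$$

Since $2\eta^2\le1/(32H^2N^2)$, Proposition 4 now gives, for every player $i$ and every $(\mu,z)$,

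$$
\eta\mu\langle G_i^t,z\rangle-w_t\psi(\mu,z)\le\frac58w_t+\frac{L}{16}-\frac{L_i}{8}. \tag{9}
$$

*Path length.* Apply (9) to a player with $L_i=L$, taking $\mu=1/t$ and $z=\mathsf u$. We have $\|G_i^t\|_\infty\le HW_t\le Htw_t$ and $\eta H\le\frac18$. The left side of (9) is therefore at least $-w_t(\frac18+\tilde\alpha\log t)$, and

$$
\frac L{16}\le w_t\Big(\tilde\alpha\log t+\frac34\Big).
$$

*Regret.* Apply (9) to any player $i$, taking $\mu=1$ and $z$ the point mass at an action $k$. Then $\psi(1,z)=\log|\mathcal A_i|\le\ell$, so

$$
\eta\,G_i^t[k]\le w_t\ell+\frac58w_t+\frac L{16}\le w_t(\tilde\alpha\log t+\ell+2).
$$

The lemma follows because $\mathrm{reg}_{i,h}^t(s)=\max_kG_i^t[k]/W_t$ and $w_t/W_t=\alpha_t$. ∎

**Proof of Theorem 1.** Let $c=(\tilde\alpha\log T+\ell+2)/\eta$. By Lemmas 2 and 5, for all $h\in[H]$ and $t\in[T]$,

$$
\delta_h^t\le c\,\alpha_t+\sum_{j=1}^t\alpha_t^j\,\delta_{h+1}^j.
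$$

Dividing Lemma 6 by $W_t$ gives $\sum_{j=1}^t\alpha_t^j\alpha_j\le(1+\frac1H)\alpha_t$. Backward induction from $\delta_{H+1}^t=0$ therefore yields

$$
\delta_h^t\le c\,\alpha_t\sum_{k=0}^{H-h}\Big(1+\frac1H\Big)^k.
$$

For $h=1$, the sum equals $H\big((1+\frac1H)^H-1\big)\le(e-1)H\le2H$. Since $\alpha_T\le2H/T$, we conclude that

$$
\text{CCE-Gap}(\bar\pi)\le\delta_1^T\le\frac{4H^2c}{T}=\frac{4H^2(\tilde\alpha\log T+\log A_{\max}+2)}{\eta\,T}.
$$

The step size $\eta=1/(24H\sqrt HN)$ is at most $1/(8HN)$, and substituting it gives the second bound. ∎
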